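# Incremental Clustering: When Extra Clusters Become Unnecessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Dasgupta showed that an incremental method with bounded memory cannot detect a nice $k$-clustering, even a unique one, but can refine it using $2^{k-1}$ clusters. We ask how wide a margin the clustering must have before the extra clusters can be dispensed with. We find a sharp transition, at margin $(3+\sqrt{13})/2$ in general metric spaces and at $\sqrt5$ in Euclidean space. Above it, a deterministic method recovers the clustering with exactly $k$ centers, storing a number of points that is independent of the size and dimension of the data. Below it, every bounded-memory method needs $\Omega(3^{k/2})$ centers, even with randomization. If several passes are allowed, the same transition occurs at $3$ and at $\sqrt3$.

## 1 Introduction

A data set that is too large to hold in memory has to be clustered as it goes by. An *incremental* method sees each point once, keeps a small summary, and must finally describe a partition of points it has mostly forgotten. Whether it can do so depends on how pronounced the cluster structure is.

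Balcan, Blum and Vempala [4] singled out the clusterings in which each point is nearer to all members of its own cluster than to any other point. Following Ackerman and Dasgupta [1], we call these *nice*. A batch algorithm can find a nice $k$-clustering whenever it is unique. It was proved in [1] that no deterministic incremental method with bounded memory can do the same, and two remedies were offered. The first is to assume that the clustering is *perfect*, meaning that all within-cluster distances are smaller than all between-cluster distances (see also [12]). The second is to accept a refinement with $2^{k-1}$ clusters.

Both remedies are costly. The first imposes one distance threshold on all clusters, whereas nice clusters may live at very different scales. Under the second, a user who asks for twenty clusters may receive half a million. Suppose instead that the target is nice with room to spare: from each point, the other clusters are more than $\gamma$ times as far away as anything in its own. This *margin* $\gamma$ measures how well niceness withstands multiplicative perturbations of the distances, in the spirit of Bilu and Linial [5]. How many of the extra clusters does a margin save?

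One might expect their number to fall gradually from exponential to zero as $\gamma$ grows. It does not. Up to a critical margin, $\Omega(3^{k/2})$ clusters remain necessary (Theorem 3.7). Immediately beyond it, $k$ clusters suffice (Theorems 4.4 and 4.8). Extra passes lower the critical margin, but only so far (Theorems 5.1 and 5.2).

| Critical margin | One pass | Boundedly many passes |
|---|---|---|
| General metric spaces | $\tau=(3+\sqrt{13})/2\approx3.303$ | $3$ |
| Euclidean spaces of arbitrary dimension | $\sqrt5$ | $\sqrt3$ |

Our lower bounds hold for data with a *unique* nice $k$-clustering, on which a batch method needs no extra clusters. For such data, [1] ruled out only deterministic methods with exactly $k$ centers. Its lower bound of $2^{k-1}$ does not assume uniqueness. We also show that exact recovery needs memory exponential in $k$ at every margin (Theorem 4.9), and that in fixed dimension any margin greater than 1 is enough (Theorem 4.10).

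The Euclidean algorithm builds on the blurred ball cover of Agarwal and Sharathkumar [2], which approximates farthest neighbours within $\sqrt2+\varepsilon$. That line of work has since produced smaller summaries [8] and the optimal streaming ratio for enclosing balls [7]. Our task is different: we must control the *ratio* between a farthest and a nearest distance at every point, including the discarded ones, and without knowing the clusters.

In metric spaces our algorithms also work at the critical margin itself. We do not decide the two borderline Euclidean cases. Below the critical margins, the base of the exponential is left between $\sqrt3$ and $2$.

## 2 Definitions

A data set is a finite subset $X$ of a metric space $(\mathcal X,d)$. Given a clustering of $X$, we write $x\sim y$ when $x$ and $y$ share a cluster. Throughout, $k\ge3$ and $\gamma\geq 1$.

**Definition 2.1 (Margin).** A clustering is **$\gamma$-nice** if $\gamma\, d(x,y)<d(x,z)$ whenever $x\sim y$ and $x\not\sim z$. It is **nice** if it is $1$-nice.

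This property is inherited by subsets of the data. We also call a nonempty set $N\subseteq X$ nice if $d(x,y)<d(x,z)$ for all $x,y\in N$ and $z\in X\setminus N$. A list of centers in $\mathcal X$ *induces* the clustering that sends each point to its nearest center, with ties going to the earliest. The following facts are essentially in [1, 4].

**Lemma 2.2.**

(a) Two nice sets are nested or disjoint.

(b) A data set has at most one nice 2-clustering, and fewer than $4^k$ nice clusterings with at most $k$ clusters.

(c) A nice clustering is induced by any choice of one point from each cluster.

*Proof.* If $x\in N\cap N'$, $y\in N\setminus N'$ and $z\in N'\setminus N$, then $d(x,y)<d(x,z)<d(x,y)$. This proves (a). Hence all nice sets are nodes of one binary tree with leaf set $X$, and a nice $j$-clustering is a pruning with $j$ leaves. The number of these is at most the $(j-1)$st Catalan number, which is at most $4^{j-1}$ and equals 1 for $j=2$. Part (c) is immediate. ∎

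**Definition 2.3.** An algorithm is **$\gamma$-detecting with $\ell$ centers** if it always returns at most $\ell$ centers and has the following property. Whenever $X$ has a unique nice $k$-clustering $\mathcal C$, and $\mathcal C$ is $\gamma$-nice, the centers induce a refinement of $\mathcal C$, whatever the order of the points. A randomized algorithm must achieve this with a stated success probability on each such input.

For $\ell=k$ the refinement is $\mathcal C$ itself. The case $\gamma=1$, $\ell=k$ is the *nice-detecting* property of [1].

Our algorithms are deterministic. We measure their memory in *words*, each holding a point or a number, and call it *bounded* if the number of words depends only on $k$ and $\gamma$. Our lower bounds count bits, allow the bits to encode anything, and give the algorithm a random string for free. They rule out bounded memory whenever a word has $\mathrm{polylog}\,|\mathcal X|$ bits in a finite space, or $\mathrm{poly}(p)$ bits in $\mathbb R^p$. Until Section 5, algorithms make one pass.

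## 3 A limitation that survives a margin

Put
$$L_k=\begin{cases}2\cdot3^{(k-2)/2}&k\text{ even},\\ 4\cdot3^{(k-3)/2}&k\text{ odd}.\end{cases}$$
We show that below the critical margin, a bounded-memory method with $\ell$ centers cannot guarantee success probability greater than $\ell/L_k$.

The idea is as follows. As in [1], we use small configurations whose division into two clusters may be spoiled by points the learner has forgotten. We place $L_k/2$ of them at the leaves of a widely spaced ternary tree and spoil all but one. For reasons of parity, the only way to obtain exactly $k$ nice clusters is to descend to the unspoiled leaf and split it. The learner cannot tell which leaf this is, so it has to split them all.

### 3.1 From one hidden split to exponentially many clusters

Let $h=\lfloor(k-1)/2\rfloor$. Let $V$ be the set of strings $v\in\{0,1,2\}^h$, with the restriction $v_1\ne2$ when $k$ is odd. Then $|V|=L_k/2$. Put $\Lambda=20\gamma$ and $s_v=\sum_{i=1}^h v_i\Lambda^{h+1-i}$.

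Given finite sets $G_v$ in a metric space $\mathcal Y$, their *assembly* is
$$X=\bigcup_{v\in V}G_v\times\{s_v\}\subset\mathcal Y\times\mathbb R,$$
with distance $\sqrt{d(y,y')^2+(s-s')^2}$. We identify $G_v$ with its copy in $X$.

**Lemma 3.1.** Suppose the sets $G_v$ have diameter at most 5 and share a point $o\in\mathcal Y$. Suppose $G_w$ has a $\gamma$-nice 2-clustering $\{A,B\}$, and no other $G_v$ has a nice 2-clustering. Then the assembly has a unique nice $k$-clustering. It is $\gamma$-nice, and $A$ and $B$ are among its clusters.

*Proof.* For a prefix $u$ of length $j$, call the union of the $G_v$ with $v$ extending $u$ a *block*. Its diameter is at most $10+4\Lambda^{h-j}\le14\Lambda^{h-j}$. Its distance to the rest of $X$ is at least $(\Lambda-4)\Lambda^{h-j}>14\gamma\Lambda^{h-j}$. So every block is a nice set, with margin $\gamma$.

We claim that every nice set $N$ is a block or lies inside some $G_v$. Take the smallest block containing $N$. If it is not a leaf, then by Lemma 2.2(a), $N$ is a union of at least two of its children. When there are three children, they contain three equally spaced collinear copies of $o$, one in each. A nice set containing two of these contains the third. So $N$ is the whole block.

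In a partition into blocks, the number of parts is either 1 or has the parity of $k-1$. A nice $k$-clustering must therefore split some $G_v$. Then no cluster is a block containing $G_v$, so each of the $k-2$ blocks hanging off the path to $v$ is a union of clusters. By counting, each of these blocks is a single cluster and $G_v$ is split in two. Hence $v=w$, and the split is $\{A,B\}$ by Lemma 2.2(b). Conversely, this clustering is $\gamma$-nice by the first paragraph. ∎

**Definition 3.2.** A **gadget** is a finite set with a partition $\{A,B\}$ and *anchors* $a\in A$, $b\in B$. Each point's distance to its own anchor must be smaller than both $d(a,b)$ and its distance to the other anchor. The gadget is **intact** if $\{A,B\}$ is $\gamma$-nice, and **broken** if $\{A,B\}$ is not nice.

**Lemma 3.3.** A broken gadget has no nice 2-clustering.

*Proof.* A nice set containing both anchors contains every point, since each point is at distance less than $d(a,b)$ from an anchor. So a nice 2-clustering separates the anchors. It is then induced by them, and equals $\{A,B\}$. ∎

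Gadgets will be presented in batches. An *$m$-bit test* reads the batches in order, in a given number of passes. It has a free random string and unlimited resources within a batch, but carries only $m$ bits from each batch to the next. It answers yes or no while reading the final batch.

**Definition 3.4.** A space $\mathcal Y$ **hides a split up to $\delta$** from $m$-bit tests if there are two distributions, one on intact and one on broken gadgets in $\mathcal Y$, such that:

- all the gadgets have diameter at most 5 and contain a fixed point $o$;
- the anchors are determined by the last batch;
- for every test, the probabilities of answering yes under the two distributions differ by at most $\delta$.

**Lemma 3.5.** In this situation, an $m$-bit algorithm with the same number of passes that is $\gamma$-detecting with $\ell$ centers on assemblies from $\mathcal Y$ has success probability at most $\ell/L_k+\delta$.

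*Proof.* Present the gadgets of an assembly one after another. Say that the output *isolates* $v$ if each anchor of $G_v$ goes to a center that receives no other anchor of any gadget. An output isolates at most $\ell/2$ strings. So if all gadgets are drawn independently from the broken distribution, some fixed $w$ is isolated with probability at most $(\ell/2)/|V|=\ell/L_k$.

Now draw $G_w$ from the intact distribution instead. A test reading $G_w$ can generate the other gadgets from its random string, run the algorithm, and report whether $w$ is isolated. So $w$ is now isolated with probability at most $\ell/L_k+\delta$. By Lemmas 3.1 and 3.3, the input satisfies the hypothesis of Definition 2.3, and every correct output isolates $w$. ∎

### 3.2 Hiding a split in one pass

We need a standard form of the lower bound for indexing.

**Lemma 3.6.** Let $S\subseteq[M]$ and $j\in[M]$ be uniform and independent, and let $\sigma$ map subsets of $[M]$ to $\{0,1\}^m$. The total variation distance between $(j,\sigma(S\cup\{j\}))$ and $(j,\sigma(S\setminus\{j\}))$ is at most $\sqrt{2m/M}$.

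*Proof.* Let $t_j$ be the distance for fixed $j$. By Pinsker's inequality, the mutual information between $\sigma(S)$ and the indicator of $j\in S$ is at least $t_j^2/2$ nats. The indicators are independent, so these informations sum to at most $m\ln2$. Now apply Cauchy–Schwarz to the average of the $t_j$. ∎

**Theorem 3.7.** Consider a one-pass algorithm that is $\gamma$-detecting with $\ell$ centers and has success probability at least $\ell/L_k+\delta$, where $\delta>0$.

(a) If $\gamma<\tau$, then for every $M$ there is a metric space of $O(L_kM^2)$ points on which it needs at least $\delta^2M/8$ bits.

(b) If $\gamma<\sqrt5$, then on $\mathbb R^p$ it needs at least $\delta^22^{cp}$ bits for all large $p$, where $c>0$ depends only on $\gamma$.

In both cases, a deterministic method with bounded memory needs at least $L_k$ centers.

The three-stage presentation in (a) follows the chained index problem of Cormode, Dark and Konrad [6]. Hiding an antipodal pair among nearly orthogonal vectors, as in (b), is an idea from [2].

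*Proof of (a).* Note that $\tau^2=3\tau+1$. The space $\mathcal Y$ has points $z_i$, $y_{j,i}$ and $x_{j,j'}$, where $0\le i\le M$ and $j,j'\in[M]$.

Fix $j,j'$, and write $x=x_{j,j'}$, $y^*=y_{j,j'}$ and $z^*=z_j$. Let $y$ stand for any other $y_{j,i}$, and $z$ for any other $z_i$. The points $z_i$ are at mutual distance $1$, and the points $y_{j,i}$ are at mutual distance $\tau-2$. The remaining distances are:

| | $z$ | $z^*$ | $y$ | $y^*$ |
|---|---|---|---|---|
| $y$ or $y^*$ | $\tau+1$ | $\tau$ | | |
| $x$ | $\tau$ | $\tau-1$ | $1$ | $\tau-1$ |

Apart from triangles whose two longest sides are equal, the side lengths that occur are
$$(1,\tau,\tau+1),\quad(1,\tau-1,\tau),\quad(1,\tau-2,\tau-1),$$
$$(1,1,\tau-2),\quad(\tau-1,\tau,\tau+1),\quad(\tau-1,\tau-1,\tau).$$
So we have a metric for each pair $j,j'$.

Two finite metrics that agree on their nonempty intersection extend to the union, by taking shortest paths through the intersection. For fixed $j$, glue the spaces for the different $j'$ along the points $z_i,y_{j,i}$. Then glue the results for the different $j$ along the points $z_i$. This defines $\mathcal Y$.

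For $S,T\subseteq[M]$, a gadget consists of three batches:

1. $z_0$ and the $z_i$ with $i\in S$;
2. $y_{j,0}$ and the $y_{j,i}$ with $i\in T$;
3. $x_{j,j'}$.

The first batch is $B$ and the other two form $A$. The anchors are $z_0$ and $y_{j,0}$, and $o=z_0$. Each point is within 2 of its own anchor and at least $\tau$ from the other.

If $j\notin S$ and $j'\notin T$, then $z^*$ and $y^*$ are absent. At $x$ and at each $z$, the ratio of the nearest outside distance to the farthest inside distance is at least $\tau$. At each $y$ it is at least $(\tau+1)/(\tau-2)=\tau$. So the gadget is intact. If $j\in S$ and $j'\in T$, it is broken, because $d(x,y^*)=d(x,z^*)$.

Draw $S,T,j,j'$ uniformly and independently. For the intact distribution, delete $j$ from $S$ and $j'$ from $T$. For the broken one, insert them. Fix the test's random string and move between the distributions in two steps.

First switch the membership of $j$ in $S$. The answer depends on $S$ only through the state after batch 1, so by Lemma 3.6 its probability changes by at most $\sqrt{2m/M}$. Then condition on $S$ and $j$, and switch the membership of $j'$ in $T$. The same bound applies to the state after batch 2. Lemma 3.5 now gives $\delta\le2\sqrt{2m/M}$. ∎

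*Proof of (b).* Choose $\theta\in(0,1)$ with $\gamma^2(2+2\theta)<10-6\theta$. Random sign vectors and Hoeffding's inequality give unit vectors $u_0,\dots,u_M\in\mathbb R^{p-2}$, with $M=2^{\Omega(\theta^2p)}$, such that $|\langle u_i,u_{i'}\rangle|\le\theta$ for $i\ne i'$.

Batch 1 consists of $u_0$ and the $u_i$ with $i\in S$. Batch 2 consists of $-u_j$ and $3u_j$. Let $B=\{3u_j\}$ and let $A$ be the rest, with anchor $o=u_0$. Each point of $A$ is at distance less than 2 from $u_0$ and at least 2 from $3u_j$, so this is a gadget.

If $j\notin S$, squared distances are at most $2+2\theta$ within $A$ and at least $10-6\theta$ across, so the gadget is intact. If $j\in S$, then $u_j$ is at distance 2 from both $-u_j$ and $3u_j$, so it is broken. Lemmas 3.5 and 3.6 give $\delta\le\sqrt{2m/M}$. ∎

## 4 Incremental clustering without extra clusters

We now show that the margins in Theorem 3.7 cannot be raised. We first reduce finding a clustering to checking one, and then give checks for metric and for Euclidean data.

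### 4.1 It is enough to check two clusters

**Definition 4.1.** A **$\gamma$-verifier** reads a stream of points, each carrying one of two labels, and may reject at any time. It must be *complete*: it does not reject while the labeling seen so far is $\gamma$-nice. It must also be *sound*: as long as it has not rejected, that labeling is nice.

A *hypothesis* is a clustering of the points seen so far into at most $k$ clusters, numbered in order of appearance. We store only the first point of each cluster and the states of $\binom k2$ verifiers. Each verifier is responsible for one pair of cluster numbers and reads the points bearing those numbers.

**Algorithm 4.2. Competing hypotheses.**

> Start with the empty hypothesis.
>
> For each new point, replace every hypothesis by its extensions. An extension puts the point in an existing cluster or, if there are fewer than $k$, in a new one. Drop an extension as soon as one of its verifiers rejects.
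>
> Return the first points of a surviving hypothesis with the most clusters.

**Lemma 4.3.** Given a $\gamma$-verifier with $W$ words, Algorithm 4.2 uses $O(k^24^kW)$ words. If the data has a $\gamma$-nice $k$-clustering, the output induces a nice $k$-clustering. In particular, the algorithm is $\gamma$-detecting with $k$ centers.

*Proof.* Each inequality in Definition 2.1 involves only two clusters. By soundness, the survivors are therefore distinct nice clusterings of the points seen so far, and there are fewer than $4^k$ of them. By completeness, the restrictions of a $\gamma$-nice $k$-clustering are never dropped. So some final survivor has $k$ clusters, and Lemma 2.2(c) applies. ∎

### 4.2 General metric spaces

Let $a$ be the first point a verifier sees, and $A$ its class. Let $b$ be the first point of the other class $B$. Put
$$D=d(a,b),\quad R_A=\max_{x\in A}d(x,a),\quad R_B=\max_{x\in B}d(x,b),\quad D_A=\min_{x\in B}d(x,a).$$
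All four can be maintained exactly. The distance from $b$ to $A$ is missing from this list because much of $A$ may precede $b$. This asymmetry is the source of the constant $\tau$.

**Theorem 4.4.** For $\gamma\ge\tau$ there is a one-pass algorithm that is $\gamma$-detecting with $k$ centers in every metric space and uses $O(k^24^k)$ words.

*Proof.* Once $b$ has arrived, the verifier requires
$$\gamma R_A<D_A,\qquad\gamma R_B<D,\qquad\gamma\, d(x,b)<d(x,a)\ \text{ for each arriving }x\in B.$$
Each requirement is an instance of Definition 2.1, so the verifier is complete.

For soundness, first let $x,y\in A$ and $z\in B$. Since $\gamma\ge3$,
$$d(x,y)\le2R_A<D_A-R_A\le d(x,z).\tag{1}$$
Next let $x,y\in B$ and $z\in A$, and put $t=d(x,a)$. Then $d(x,b)<t/\gamma$ and $R_A<t/\gamma$. Also $R_B<D/\gamma\le(t+t/\gamma)/\gamma$. Therefore
$$d(x,y)\le d(x,b)+R_B<t\Big(\frac2\gamma+\frac1{\gamma^2}\Big)\le t\Big(1-\frac1\gamma\Big)<t-R_A\le d(x,z),$$
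where the middle inequality is $\gamma^2\ge3\gamma+1$. Apply Lemma 4.3. ∎

### 4.3 Euclidean space

We use the following known properties of enclosing balls [2, 3].

**Lemma 4.5.** Let the smallest ball containing a finite nonempty set $P\subset\mathbb R^p$ have center $c$ and radius $r$, and let $\varepsilon>0$.

(a) There is a random point $\xi\in P$, always at distance $r$ from $c$, such that $\mathbb E\|\xi-q'\|^2=r^2+\|c-q'\|^2$ for all $q'$.

(b) If $\|q-c\|\le r+\varepsilon$, then $\|q-q'\|\le\sqrt{2\,\mathbb E\|\xi-q'\|^2}+\varepsilon$ for all $q'$.

(c) If $\|q-c\|>r+\varepsilon$, then adding $q$ to $P$ increases $r^2$ by at least $\varepsilon^2/4$.

*Proof.* The center is a convex combination of the points of $P$ on the boundary, which gives (a). For (b), use $\|q-q'\|\le\varepsilon+r+\|c-q'\|$ and Cauchy–Schwarz. For (c), let the new ball have center $c'$ and radius $r'$. Then $r'^2\ge r^2+\|c-c'\|^2$ by (a), and $r'\ge r+\varepsilon-\|c-c'\|$. Use the first bound if $\|c-c'\|\ge\varepsilon/2$, and the second otherwise. ∎

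The verifier will discard a point only if it is close to the enclosing ball of stored points that had nearly the same farthest and nearest distances on arrival. These points then stand in for it. They resemble it with respect to the past, and they are compared with everything in the future.

**Algorithm 4.6. Coloured balls, with accuracy $\varepsilon$.** Each stored point $s$ carries a colour and two numbers $f(s)$ and $g(s)$. When $x$ arrives:

> 1. Let $f_0(x)$ be its largest distance to a stored point with the same label, or $0$ if there is none. Let $g_0(x)$ be its smallest distance to a stored point with the other label, or $\infty$ if there is none.
> 2. For each stored $s\sim x$, set $f(s)\leftarrow\max\{f(s),\|s-x\|\}$. For each stored $s\not\sim x$, set $g(s)\leftarrow\min\{g(s),\|s-x\|\}$.
> 3. The colour of $x$ consists of its label, $\lfloor f_0(x)/\varepsilon\rfloor$ and $\lfloor g_0(x)/\varepsilon\rfloor$. If there are stored points of this colour and $x$ is within $\varepsilon$ of their smallest enclosing ball, discard $x$. Otherwise store it, with $f(x)=f_0(x)$ and $g(x)=g_0(x)$.
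> 4. Reject if $\gamma f(s)\ge g(s)$ for some stored $s$.

**Lemma 4.7.** Let $\gamma\ge\sqrt5$. Algorithm 4.6 never rejects a $\gamma$-nice labeling. If it has not rejected, then all points seen so far with $x\sim y$ and $x\not\sim z$ satisfy
$$\|x-y\|\le\frac{\sqrt5}{\gamma}\|x-z\|+5\varepsilon.$$

*Proof.* Apart from the default values, $f(s)$ is a distance from $s$ within its class and $g(s)$ is a distance from $s$ to the other class. This gives the first claim.

To each point $q$ we attach a center $c_q$, a radius $r_q$ and a random *proxy* $\tilde q$. If $q$ was stored, let $\tilde q=c_q=q$ and $r_q=0$. Otherwise take them from Lemma 4.5(a), applied to the stored points of its colour at the time it was discarded. In both cases $\|q-c_q\|\le r_q+\varepsilon$. Every value of $\tilde q$ is a stored point that has the colour of $q$ and arrived no later than $q$.

For $q'$ arriving after $q$, put
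$$\rho(q,q')^2=\mathbb E\|\tilde q-q'\|^2=r_q^2+\|c_q-q'\|^2.$$
Lemma 4.5(b) gives
$$\|q-q'\|\le\sqrt2\,\rho(q,q')+\varepsilon.\tag{2}$$

When $q\not\sim q'$ there is also a lower bound. Each value $s$ of $\tilde q$ satisfies $\mathbb E\|\tilde q-s\|^2=2r_q^2$. Any two stored points have been compared, so $f(s)\ge\sqrt2\,r_q$. As the algorithm has not rejected,
$$\|s-q'\|\ge g(s)>\gamma f(s)\ge\sqrt{10}\,r_q.$$
Thus $r_q\le\rho(q,q')/\sqrt{10}$, and so $\|c_q-q'\|\ge3\rho(q,q')/\sqrt{10}$. By the triangle inequality,
$$\|q-q'\|\ge\sqrt{2/5}\,\rho(q,q')-\varepsilon.\tag{3}$$

Now fix $x,y,z$ as in the statement, with $y\ne x$. Let $\bar f^{\,2}=\mathbb Ef(\tilde x)^2$ and $\bar g^{\,2}=\mathbb Eg(\tilde x)^2$. Both are finite, because the first point of each class is stored. By step 4, $\bar g\ge\gamma\bar f$. There are two possibilities for each of $y$ and $z$.

- If $y$ came after $x$, step 2 ensures $\|\tilde x-y\|\le f(\tilde x)$. So $\rho(x,y)\le\bar f$.
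- If $y$ came before $x$, then $\rho(y,x)\le f_0(x)$. Equality of colours gives $f_0(x)\le f_0(\tilde x)+\varepsilon\le f(\tilde x)+\varepsilon$. So $\rho(y,x)\le\bar f+\varepsilon$.
- If $z$ came after $x$, step 2 ensures $\|\tilde x-z\|\ge g(\tilde x)$. So $\rho(x,z)\ge\bar g$.
- If $z$ came before $x$, then $\rho(z,x)\ge g_0(x)\ge g_0(\tilde x)-\varepsilon\ge g(\tilde x)-\varepsilon$. So $\rho(z,x)\ge\bar g-\varepsilon$.

In every case, (2) and (3) yield
$$\|x-y\|\le\sqrt2\,\bar f+3\varepsilon,\qquad\|x-z\|\ge\sqrt{2/5}\,\bar g-2\varepsilon.$$
Combining these with $\bar g\ge\gamma\bar f$ proves the lemma. ∎

It remains to choose $\varepsilon$ without knowing the scale of the data.

**Theorem 4.8.** Let $\gamma>\sqrt5$ and $\eta=(1-\sqrt5/\gamma)/100$. There is a one-pass algorithm that is $\gamma$-detecting with $k$ centers in every $\mathbb R^p$ and uses $O(k^24^k\eta^{-4})$ words.

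*Proof.* Keep the notation of Section 4.2, and let $\lambda$ be the power of two in $[D,2D)$. Suppose first that $\lambda$ is known. The verifier runs Algorithm 4.6 with $\varepsilon=\eta\lambda$. Once $b$ has arrived, it also requires $\gamma\max\{R_A,R_B\}<D$. It is clearly complete.

While it has not rejected, any $x\not\sim z$ satisfy $\|x-z\|>(1-2/\sqrt5)D>D/10$. Hence $5\varepsilon<(1-\sqrt5/\gamma)\|x-z\|$, and Lemma 4.7 gives soundness. All distances are at most $2\lambda$. So there are $O(\eta^{-2})$ colours, and by Lemma 4.5(c) each has $O(\eta^{-2})$ stored points.

In fact $\lambda$ becomes known only when $b$ arrives. Until then, run a copy of Algorithm 4.6 for every power of two $\lambda\ge R_A$, dropping copies as $R_A$ grows. A copy with $\eta\lambda>R_A$ has stored only $a$, with $f(a)=R_A$ and $g(a)=\infty$. It therefore needs no memory, and can be created just before processing the first point that violates this inequality.

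There are $O(\log(1/\eta))$ other copies. Each has $O(\eta^{-1})$ colours, since $g_0=\infty$ so far. When $b$ arrives, either the verifier rejects or $D>R_A$. In the latter case the correct copy is still available, and we drop the rest. The verifier thus uses $O(\eta^{-4})$ words, and Lemma 4.3 applies. ∎

### 4.4 How much memory is needed

Our algorithms return $k$ centers but keep exponentially many hypotheses. No margin removes the exponential from the memory.

**Theorem 4.9.** For every $\gamma$, a deterministic one-pass algorithm that is $\gamma$-detecting with $k$ centers needs at least $L_k/2$ bits, even on data drawn from a fixed set of $O(L_k)$ points in the plane.

*Proof.* Let $\alpha=1/(\gamma+2)$. Present an assembly in which each $G_v\subset\mathbb R$ is either $\{0,\alpha\}$ or $\{0,\alpha,1\}$. Both sets have a $\gamma$-nice 2-clustering. The first separates $0$ from $\alpha$, and the second does not.

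With fewer than $|V|$ bits, two such assemblies lead to the same state. Choose $w$ where they differ, and continue both streams by adding $-2$ and $2$ to every other $G_v$. Those sets now have no nice 2-clustering: two of $-2,0,2$ must share a cluster, which then contains the third and hence everything. By Lemma 3.1, the same $k$ centers would have to both separate and not separate the copies of $0$ and $\alpha$ in $G_w$. ∎

The exponential dependence on dimension in Theorem 3.7(b) is also of the right order.

**Theorem 4.10.** For fixed $\gamma>1$ there is a one-pass algorithm that is $\gamma$-detecting with $k$ centers in $\mathbb R^p$ and uses $2^{O(k+p)}$ words.

*Proof.* Let $\eta=(1-1/\gamma)/24$ and $\varepsilon=\eta\lambda$, handling $\lambda$ as in Theorem 4.8. Store a point unless it is within $\varepsilon$ of a stored point of its class. Reject unless the labeling of the stored points is $\gamma$-nice. This is complete, and by volume it stores $2^{O(p)}$ points.

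In any nice labeling that includes $a$ and $b$, points $x\in A$ and $z\in B$ satisfy
$$D\le d(a,x)+d(x,z)+d(z,b)<3\,d(x,z).\tag{4}$$
So stored points with $x\sim y$ and $x\not\sim z$ satisfy $\|x-z\|-\|x-y\|>(1-1/\gamma)D/3>4\varepsilon$. Moving each of the three points by at most $\varepsilon$ keeps this difference positive. This is soundness, and Lemma 4.3 applies. ∎

## 5 Incremental clustering with extra passes

The gadgets of Section 3 exploit the order of arrival. We close by determining how much is gained when the learner may read the data again.

**Theorem 5.1.** There are bounded-memory algorithms that are $\gamma$-detecting with $k$ centers

(a) in two passes, for $\gamma\ge3$, in every metric space;

(b) in a number of passes depending only on $\gamma$, for $\gamma>\sqrt3$, in every $\mathbb R^p$.

*Proof.* By [1, Theorem 5.3], one bounded-memory pass yields a set $U$ of at most $2^{k-1}$ data points that meets every cluster of the target. For each nice $k$-clustering of $U$, pick one center per cluster. This gives fewer than $4^k$ candidate lists, and one of them induces the target. In later passes, each list labels the data by nearest center. By uniqueness, it suffices to check each labeling completely and soundly, one ordered pair of classes $A,B$ at a time. Let $a,b$ now denote their centers.

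(a) In the second pass, check that $3R_A<D_A$. This is complete. It is sound by (1), since both orders of each pair are checked.

(b) Put $\kappa=\sqrt{2/(\gamma^2-1)}<1$, $\eta=(1-\kappa)/20$ and $\varepsilon=\eta D$. In one pass, check that $R_A,R_B<D$. In the next, build $P\subseteq A$ by storing the first point and every later point that is more than $\varepsilon$ from the smallest ball around those already stored. Put $\phi(x)=\max_{s\in P}\|x-s\|$. By Lemma 4.5, $|P|=O(\eta^{-2})$ and
$$\|x-y\|\le\sqrt2\,\phi(x)+\varepsilon\qquad\text{for all }x,y\in A.$$

For $t=0,\varepsilon,2\varepsilon,\dots$, let $A_t=\{x\in A:\phi(x)\ge t\}$. Only $O(\eta^{-1})$ of these sets are nonempty. For those, let $\Delta_t$ be the distance between the convex hulls of $A_t$ and $B$.

We estimate $\Delta_t$ by the Frank–Wolfe method. After $n\geq1$ linear minimizations over a compact convex set $K$, it finds a point of $K$ whose squared norm exceeds the minimum by at most $4\,\mathrm{diam}(K)^2/(n+2)$ [9, Theorem 1]. Take $K=\mathrm{conv}A_t-\mathrm{conv}B$. Its diameter is at most $4D$, and a linear minimization over it takes one pass. So in $O(\eta^{-2})$ passes we obtain $\hat\Delta_t\in[\Delta_t,\Delta_t+\varepsilon]$ for all $t$ in parallel. Accept if, for every $t$ with $A_t\ne\emptyset$,
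$$\hat\Delta_t\ge\max\{\sqrt{\gamma^2-1}\;t,\ D/4\}.$$

*Completeness.* Take independent random points $\xi\in A_t$ and $\zeta\in B$ whose means are at distance $\Delta_t$. Writing $\mathrm{Var}\,\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$, put
$$\rho^2=\mathbb E\|\xi-\zeta\|^2=\Delta_t^2+\mathrm{Var}\,\xi+\mathrm{Var}\,\zeta.$$
If $\xi'$ is an independent copy of $\xi$, the margin gives $2\,\mathrm{Var}\,\xi=\mathbb E\|\xi-\xi'\|^2\le\rho^2/\gamma^2$. The same holds for $\zeta$. Hence $\Delta_t^2\ge(1-\gamma^{-2})\rho^2$. Moreover $\rho\ge\gamma t$ by the margin, and $\rho\ge D/3$ by (4). Both required bounds follow, since $\sqrt{2/3}/3>1/4$.

*Soundness.* Given $x,y\in A$ and $z\in B$, let $t=\varepsilon\lfloor\phi(x)/\varepsilon\rfloor$. Then
$$\|x-y\|\le\sqrt2\,t+3\varepsilon\le\kappa\hat\Delta_t+3\varepsilon,\qquad\|x-z\|\ge\hat\Delta_t-\varepsilon.$$
So $\|x-z\|-\|x-y\|\ge(1-\kappa)D/4-4\varepsilon>0$. ∎

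No bounded number of passes does better.

**Theorem 5.2.** Consider a $\pi$-pass algorithm that is $\gamma$-detecting with $\ell$ centers and has success probability greater than $\ell/L_k+\delta$, where $\delta>0$.

(a) If $\gamma<3$, then for every $M$ there is a metric space of $O(L_kM)$ points on which it needs $\Omega(\delta^2M/\pi)$ bits.

(b) If $\gamma<\sqrt3$, then on $\mathbb R^p$ it needs $\Omega(\delta^22^{cp}/\pi)$ bits, where $c>0$ depends only on $\gamma$.

*Proof.* Deciding whether $S,T\subseteq[M]$ are disjoint, with public randomness and error $1/3$, takes $\Omega(M)$ bits of communication [10, 11]. It follows that there are distributions on disjoint pairs and on intersecting pairs that no protocol with $c_0\delta^2M$ bits distinguishes with advantage above $\delta$, for an absolute constant $c_0>0$. Otherwise, the minimax theorem would give a randomized protocol whose acceptance probability on every disjoint pair exceeds that on every intersecting pair by $\delta$. Repeating it $O(\delta^{-2})$ times would contradict the bound.

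A $\pi$-pass, $m$-bit test on two batches is a protocol with at most $2\pi m$ bits. By Lemma 3.5, it therefore suffices to give two-batch gadgets that are intact when $S\cap T=\emptyset$ and broken otherwise.

Batch 1 consists of the anchors $x_0,z_0$ and the $x_i$ with $i\in S$. Batch 2 consists of the $y_i$ and $z_i$ with $i\in T$. The $x$'s and $y$'s form $A$, and the $z$'s form $B$.

For (a), let distances be $1$ within a side and $3$ across, except that $d(x_i,y_i)=d(x_i,z_i)=2$ for $i\ge1$. This is a metric, because inside distances lie in $\{1,2\}$ and cross distances lie in $\{2,3\}$. Disjoint sets give an intact gadget.

For (b), choose $\theta\in(0,1)$ with $\gamma^2(2+2\theta)<6-2\theta$. Take the vectors $u_i$ of Theorem 3.7(b) and a unit vector $e$ orthogonal to all of them. Set $x_0=u_0$ and $z_0=2e-u_0$, and for $i\ge1$ set
$$x_i=u_i,\qquad y_i=-u_i,\qquad z_i=u_i+2e.$$
For disjoint sets, squared distances are at most $2+2\theta$ within a side and at least $6-2\theta$ across, so the gadget is intact.

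In both constructions, each point is at distance less than 2 from its own anchor and at least 2 from the other side, and the diameter is at most 3. Finally, any $i\in S\cap T$ breaks the gadget, since $d(x_i,y_i)=d(x_i,z_i)=2$. ∎

## References

[1] M. Ackerman and S. Dasgupta. Incremental clustering: the case for extra clusters. *NIPS*, 2014. arXiv:1406.6398.

[2] P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 2015.

[3] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

[4] M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

[5] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 2012.

[6] G. Cormode, J. Dark and C. Konrad. Independent sets in vertex-arrival streams. *ICALP*, 2019. arXiv:1807.08331.

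[7] J. Giliberti, M. Hajiaghayi and M. Monemizadeh. Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054, 2026.

[8] M. M. Halldórsson, N. Matsakis and P. Veselý. Streaming diameter of high-dimensional points. arXiv:2505.16720, 2025.

[9] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[10] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.

[11] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.

[12] R. Kłopotek and M. Kłopotek. On the discrepancy between Kleinberg's clustering axioms and $k$-means clustering algorithm behavior. arXiv:1702.04577, 2017.
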